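# A short proof of the oracle property for variable selection via a random-effect model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Oh obtained a family of penalties from a normal–gamma random-effect model. Their main theorem concerns a fixed dimension and a fixed tuning parameter, under the regularity conditions of Fan and Li. It gives a root-$n$ consistent local maximizer of the $h$-likelihood, which has the oracle property if the penalty has infinite slope at the origin. We give a short, self-contained proof. One Taylor expansion yields consistency and asymptotic normality together, and one deterministic inequality handles the null coefficients. An example shows that the oracle property does not extend to every root-$n$ consistent local maximizer.

*AMS subject classifications:* 62J07, 62F12

*Keywords:* $h$-likelihood; Local maximizer; Oracle property; Unbounded penalty; Variable selection

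## 1. Introduction

Suppose that responses follow the linear model

$$y_i=x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with $\beta\in\mathbb R^d$ and errors of mean zero and variance $\phi$. Variables can be selected, and their coefficients estimated, by maximizing

$$h(\beta)=h_1(\beta)+h_2(\beta),\qquad h_2(\beta)=-\sum_{j=1}^d p(|\beta_j|), \tag{2}$$

where $h_1$ is a log-likelihood and $p$ is a penalty. A linear $p$ gives the LASSO of Tibshirani [13]. Fan and Li [3] showed that suitable nonconvex penalties admit a local maximizer with the oracle property: it finds the null coefficients and estimates the others as efficiently as if the nulls were known. Their tuning parameter has to vary with $n$ at an appropriate rate.

Lee and Oh [11] derived $p$ from a random-effect model, so that (2) is a profile $h$-likelihood. Their Theorem 1 gives root-$n$ consistency for a fixed tuning parameter, and the oracle property when $p'(0)=\infty$. Later work on this penalty considers high-dimensional models [10] and uniqueness of local solutions [12]. Our subject is the original, fixed-dimensional theorem.

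The only proof of that theorem known to us is the one in [11], which calls on Theorem 1, Lemma 1 and the proof of Theorem 2 of [3]. That route has three stochastic stages. The criterion is expanded to obtain the rate, the null scores are expanded to determine their signs, and the remaining scores are expanded to obtain the limit law.

In this paper the three stages are replaced by one. We maximize over a ball of radius $n^{-2/5}$, in the true coordinate subspace when $p'(0)=\infty$. On this ball the criterion differs from a quadratic by $o_p(1)$, so the maximizer lies within $o_p(n^{-1/2})$ of the vertex of the quadratic. An inequality valid for each fixed sample then shows that the point is a local maximizer in the whole space. No score is expanded, and no result of [3] or [11] is used.

The ingredients have precedents. Hjort and Pollard [7] obtain consistency and normality simultaneously for convex criteria, by comparison with a quadratic. The general viewpoint is Le Cam's; see Geyer [5]. In place of convexity we use a shrinking window, of the kind familiar from Laplace's method. Constructing an estimator on the true support and then checking its local optimality is the strategy of Kim, Choi and Oh [9] and Fan and Lv [4]. Our last inequality is a case of exact penalization [2, Proposition 2.4.3], used for non-Lipschitz penalties by Chen, Lu and Pong [1] and Guo and Ye [6]. Our contribution is to combine these ideas into a brief and complete proof that also covers $p(0)=-\infty$.

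Section 2 sets out the assumptions, and Section 3 states and proves the theorem. As in [3] and in the proof in [11], the theorem asserts the existence of a good local maximizer. Section 4 identifies that maximizer and shows that others can fail. Section 5 concludes, and the Appendix contains the calculations for the penalty.

## 2. Penalty, likelihood and estimator

Write $\beta=(\beta_{(1)}^T,\beta_{(2)}^T)^T$, where $\beta_{(1)}$ consists of the first $s$ coordinates. The true value $\beta^0$ has $\beta^0_j\ne0$ for $j\le s$ and $\beta^0_{(2)}=0$.

In [11], $\beta_j\mid u_j\sim N(0,u_j\theta)$, where $u_j$ is gamma with mean one and variance $w$. The tuning parameter is $\lambda=\phi/\theta$. Profiling out $u_j$ gives, up to an additive constant,

$$p(t)=\min_{u>0}\Big\{\frac{t^2}{2\theta u}+\frac c2\log u+\frac uw\Big\},\qquad t>0,\quad c=1-\frac2w . \tag{3}$$

The limiting case $w=0$ is the ridge penalty $t^2/(2\theta)$. We allow any penalty with the following property.

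**(P)** The function $p$ is continuously differentiable on $(0,\infty)$, and twice continuously differentiable near $|\beta_1^0|,\dots,|\beta_s^0|$. The limit $p'(0)=\lim_{t\downarrow0}p'(t)$ exists in $[0,\infty]$, and $p(0)=\lim_{t\downarrow0}p(t)$.

If $p'(0)$ is finite, so is $p(0)$. Otherwise $p(0)$ may be $-\infty$. By the Appendix, (P) holds for every $w\ge0$, and $p'(0)=\infty$ exactly when $w>2$. It also holds for positive multiples of $p$, such as the function $p_\lambda=\phi p$ of [11].

The regularity conditions of [3] concern $h_1(\beta)=\sum_i\log f(V_i,\beta)$, with $V_1,\dots,V_n$ independent and identically distributed.

- **(A)** The model is identifiable and the densities have a common support. The score has mean zero, and its covariance matrix $I(\beta)$ equals the expected negative Hessian of $\log f$.
- **(B)** The matrix $I=I(\beta^0)$ is finite and positive definite.
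- **(C)** On a neighborhood of $\beta^0$, the third derivatives of $\log f$ exist and are dominated by integrable functions of $V$ alone.

The central limit theorem, the law of large numbers and the mean value theorem give the following consequence, which is all that we use.

**(L)** On a fixed neighborhood of $\beta^0$, $h_1$ is twice continuously differentiable. For a positive definite $I$ and some $M_n=O_p(1)$,

$$n^{-1/2}\nabla h_1(\beta^0)\to_d N(0,I),\qquad -n^{-1}\nabla^2h_1(\beta^0)\to_p I,$$

and $\|\nabla^2h_1(\beta)-\nabla^2h_1(\beta^0)\|\le nM_n\|\beta-\beta^0\|$ on that neighborhood.

Condition (L) also covers the Gaussian $h_1$ in model (1) with a fixed design, provided that the errors are independent and identically distributed and $n^{-1}\sum_i x_ix_i^T$ has a positive definite limit $C$. The errors need not be normal. Here $I=C/\phi$, $M_n=0$, and the first limit follows from the Lindeberg–Feller theorem.

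When $p(0)=-\infty$, the function $h$ is infinite wherever a coordinate vanishes. To keep local maximality meaningful, we cancel the penalty terms of unchanged coordinates. For $\beta$ near $\gamma$, put

$$h(\beta)-h(\gamma)=h_1(\beta)-h_1(\gamma)-\sum_{j:\,\beta_j\ne\gamma_j}\{p(|\beta_j|)-p(|\gamma_j|)\}. \tag{4}$$

Each term in braces is finite or $+\infty$, and (4) is the ordinary difference if $p(0)$ is finite. We call $\gamma$ a *local maximizer* of $h$ if (4) is nonpositive for all $\beta$ near $\gamma$. Such a point satisfies $\partial h/\partial\beta_j=0$ whenever $\gamma_j\neq0$, which is the equation defining the $h$-likelihood estimator in [11].

## 3. Oracle property in variable selection

Let $I_1$ be the leading $s\times s$ block of $I$. With derivatives taken with respect to $\beta_{(1)}$ only, let

$$H_1=-n^{-1}\nabla^2h(\beta^0),\qquad b_n=\{\nabla^2h(\beta^0)\}^{-1}\nabla h_2(\beta^0).$$

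These are the information matrix and the centering term of [11]. Both $I_1$ and $H_1$ are expressed per observation, as the factor $\sqrt n$ below requires.

**Theorem 1.** *Let $d$, $\beta^0$ and $p$ be fixed. Assume (P), and assume (A)–(C) or, more generally, (L). There is a sequence $\hat\beta$ that is a local maximizer of $h$ with probability tending to one and has the following properties.*

*(1) $\hat\beta-\beta^0=O_p(n^{-1/2})$.*

*(2) If $p'(0)=\infty$, then (a) $\hat\beta_{(2)}=0$, and (b)*

$$\sqrt n\,(\hat\beta_{(1)}-\beta^0_{(1)})\to_d N(0,I_1^{-1}),\qquad \sqrt n\,H_1(\hat\beta_{(1)}-\beta^0_{(1)}-b_n)\to_d N(0,I_1).$$

**Proof.** Put $m=s$ if $p'(0)=\infty$, and $m=d$ otherwise. Identify $S=\{\beta:\beta_j=0\text{ for }j>m\}$ with $\mathbb R^m$, and define on $S$

$$g(\beta)=h_1(\beta)-\sum_{j\le m}p(|\beta_j|).$$

By the choice of $m$, the sum is finite and continuous near $\beta^0$. For large $n$, let $\hat\beta$ maximize $g$ over

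$$K=\{\beta\in S:\|\beta-\beta^0\|\le n^{-2/5}\}.$$

A maximizer of a continuous random function on a compact set can be chosen measurably [8, Lemma 2]. Property (2a) holds by construction. If $m=0$, then $\hat\beta=\beta^0$ and only Step 2 is needed.

*Step 1: the limit law.* Let $U$ consist of the first $m$ entries of $n^{-1/2}\nabla h_1(\beta^0)$. Let $J$ and $I_*$ be the leading $m\times m$ blocks of $-n^{-1}\nabla^2h_1(\beta^0)$ and $I$. By (L),

$$J\to_p I_*,\qquad Z=J^{-1}U\to_d N(0,I_*^{-1}).$$

In the coordinates $v=\sqrt n(\beta-\beta^0)$, the set $K$ is the ball $\|v\|\le n^{1/10}$. With probability tending to one, $J$ is positive definite and $Z$ lies in this ball. On that event, expand $h_1$ about $\beta^0$ and complete the square:

$$g(\beta)=g(\beta^0)+\tfrac12Z^TJZ-\tfrac12(v-Z)^TJ(v-Z)+R(v). \tag{5}$$

The term $R$ consists of the Taylor remainder and the change in the penalty. Hence

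$$\Delta=\sup_K|R|\le \tfrac16M_n n^{-1/5}+\sup_{\beta\in K}\sum_{j\le m}\big|p(|\beta_j|)-p(|\beta^0_j|)\big|=o_p(1). \tag{6}$$

The value of (5) at $\hat v=\sqrt n(\hat\beta-\beta^0)$ is at least its value at $Z$, so

$$(\hat v-Z)^TJ(\hat v-Z)\le4\Delta=o_p(1).$$

Therefore $\hat v=Z+o_p(1)$, which proves (1) and the first limit in (2b). For the second, $H_1=J+O(n^{-1})\to_pI_1$ and $b_n=-n^{-1}H_1^{-1}\nabla h_2(\beta^0)=O_p(n^{-1})$, so Slutsky's theorem applies.

*Step 2: local maximality.* Since $\hat v=O_p(1)$, the point $\hat\beta$ is interior to $K$ in $S$ with probability tending to one. Fix a sample for which this holds. If $m=d$, we are done. Otherwise $p'(0)=\infty$. Choose $L$ such that all $|\partial h_1/\partial\beta_j|\le L$ near $\hat\beta$, and then $\delta>0$ such that $p'\ge L$ on $(0,\delta)$. If $\beta$ is close enough to $\hat\beta$, its projection $\beta'$ on $S$ lies in $K$, and

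$$h_1(\beta)-h_1(\beta')\le L\sum_{j>s}|\beta_j|\le\sum_{j>s,\ \beta_j\ne0}\{p(|\beta_j|)-p(0)\}.$$

By (4), it follows that $h(\beta)-h(\hat\beta)\le g(\beta')-g(\hat\beta)\le0$. $\square$

**Remark 1.** The proof avoids two features of [3] that are awkward for (3) with $w>2$. The consistency argument there uses $p\ge p(0)=0$, whereas here $p(0)=-\infty$. The sparsity argument there controls the sign of a null score throughout $0<|\beta_j|\le Cn^{-1/2}$. The proof of Proposition 2 below shows that this sign can change in that range. In Step 2, both $L$ and $\delta$ may depend on the sample, so no rate is needed.

**Remark 2.** For (3) with fixed $\phi$ and $w>2$, the theorem remains true if $\lambda$ varies with $n$ subject only to $\lambda/n\to0$, the condition suggested in [11, Section 4]. Put $a_n=1+\sqrt\lambda=o(\sqrt n)$. Near the nonzero $|\beta_j^0|$, the Appendix gives $p'=O(a_n)$ and $p''=O(1)$. Give $K$ the radius $\rho_n/\sqrt n$, where

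$$\rho_n=\min\{n^{1/10},(\sqrt n/a_n)^{1/2}\}\to\infty .$$

The penalty term in (6) is then $O(a_n\rho_n/\sqrt n)=o(1)$. Also $H_1\to_pI_1$ and $b_n=O_p(a_n/n)=o_p(n^{-1/2})$. The rest of the proof is unchanged.

## 4. Choice of the local maximizer

This section is not needed for the proof of Theorem 1. We first show that the theorem applies to every consistent sparse local maximizer, and that $\hat\beta$ can be found without knowing the support.

**Proposition 1.** *Under the assumptions of Theorem 1 with $p'(0)=\infty$, we have $P(\hat\gamma=\hat\beta)\to1$ in each of the following cases.*

*(i) The sequence $\hat\gamma$ is consistent and, with probability tending to one, is a local maximizer of $h$ with $\hat\gamma_{(2)}=0$.*

*(ii) A root-$n$ consistent estimator $\tilde\beta$ is given, $A=\{j:|\tilde\beta_j|>n^{-2/5}\}$, and $\hat\gamma$ maximizes $h_1(\beta)-\sum_{j\in A}p(|\beta_j|)$ over the box*

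$$|\beta_j-\tilde\beta_j|\le n^{-2/5}\ \ (j\in A),\qquad \beta_j=0\ \ (j\notin A).$$

**Proof.** Take a ball in $S$ centered at $\beta^0$, containing $\hat\beta$, and of radius $o_p(1)$. By (L) and (P), $-n^{-1}\nabla^2g=I_1+o_p(1)$ uniformly on it. With probability tending to one, $g$ is therefore strictly concave on the ball, and $\hat\beta$ is its only stationary point and its only maximizer there.

In case (i), choose the ball to contain $\hat\gamma$, which is stationary for $g$. In case (ii), with probability tending to one, $A=\{1,\dots,s\}$ and the box contains $\hat\beta$. Choose the ball to contain the box. $\square$

Some choice among maximizers is unavoidable. For $w>2$, global maximization is uninformative, since $h=+\infty$ at every vector with a zero coordinate. Root-$n$ consistency does not force sparsity either. Nor does starting the iterative weighted least squares (IWLS) algorithm of [11] at the least squares estimator. Below, $\Phi$ is the standard normal distribution function.

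**Proposition 2.** *Let $V_1,\dots,V_n$ be independent normal vectors with mean $\beta^0$ and identity covariance, where $\beta_d^0=0$. Let $p$ be (3) with fixed $\theta$ and $w>2$. There are events $E_n$ with*

$$P(E_n)\to2\Phi(-2\sqrt c\,)>0.045$$

*such that the following hold.*

*(i) Some root-$n$ consistent sequence, which is a local maximizer of $h$ with probability tending to one, has a nonzero last coordinate on $E_n$.*

*(ii) On $E_n$, the last coordinate of IWLS started at the least squares estimator converges to a nonzero value.*

**Proof.** The model satisfies (A)–(C), and is a case of (1) with $nd$ responses, an orthogonal design and $\phi=1$. Let $z$ be the last coordinate of the sample mean, so that $\sqrt n z\sim N(0,1)$. The criterion is a sum over coordinates, with last term

$$q(b)=-n(b-z)^2/2-p(|b|).$$

Put $E_n=\{n|z|/2>p'(|z|/2)\}$. Since $tp'(t)\to c$ as $t\downarrow0$, multiplying the inequality by $|z|/2$ shows that $P(E_n)\to P(\chi_1^2>4c)=2\Phi(-2\sqrt c\,)$. This exceeds $0.045$ because $c<1$.

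On $E_n$, assume by symmetry that $z>0$. Then $q'(z/2)>0>q'(z)$, so $q$ has a local maximizer in $(z/2,z)$. Substituting it on $E_n$ for the last coordinate of $\hat\beta$ proves (i).

For $b>0$, the IWLS update of this coordinate is

$$T(b)=\frac{z}{1+p'(b)/(nb)}.$$

By the Appendix, $p'(b)/b$ is positive and decreasing, so $T$ is increasing. Moreover $T(z)<z$, and $T(z/2)>z/2$ on $E_n$. The iterates from $z$ thus decrease to a limit of at least $z/2$, which proves (ii). $\square$

For the value $w=30$ used in [11], the limiting probability is about $0.053$.

## 5. Conclusion

In a regular model of fixed dimension, the theorem of Lee and Oh follows from two observations. A fixed penalty is asymptotically constant on a shrinking ball over which it is continuous. An infinite slope at the origin turns a local maximizer on a coordinate subspace into a local maximizer on the whole space. The resulting oracle property belongs to one particular local maximizer, which can be located from any root-$n$ consistent preliminary estimator.

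## Appendix. Derivatives of the random-effect penalty

For $t>0$ and $w>0$, the expression minimized in (3) tends to infinity as $u\to0$ and as $u\to\infty$. Its only stationary point is the positive root of $2u^2/w+cu=t^2/\theta$, namely

$$\hat u(t)=\frac w4\Big\{\sqrt{c^2+8t^2/(w\theta)}-c\Big\}.$$

This function is smooth and increasing. Differentiating (3) at the minimizer gives

$$p'(t)=\frac{t}{\theta\hat u(t)}=\frac{c+\sqrt{c^2+8t^2/(w\theta)}}{2t}.$$

Thus $p$ is smooth on $(0,\infty)$, and $p'(t)/t$ is positive and decreasing. We have $p'(0)=0$ for $w<2$ and $p'(0)=\theta^{-1/2}$ for $w=2$. For $w>2$ we have $tp'(t)\to c>0$ as $t\downarrow0$, so $p'(0)=\infty$ and $p(0)=-\infty$.

For $w>2$, writing $p'(t)=c/(2t)+\tfrac12\{c^2/t^2+8/(w\theta)\}^{1/2}$ also gives

$$0<p'(t)\le\frac ct+\sqrt{\frac{2}{w\theta}},\qquad |p''(t)|\le\frac c{t^2}.$$

Since $1/\theta=\lambda/\phi$, these are the bounds used in Remark 2.
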